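\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=\textit{\alph*}),noitemsep}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}[1]{D^{\mathrm{#1}}_T}
\newcommand{\cU}{\mathcal U}
\newcommand{\negl}{O(L^{-\infty})}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{The Limits of Bayesian Dissuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the dissuasion game of D'Antoni, Lehrer, Solan and Tabbach over $T$ undiscounted periods, with a general prior on the success probability of the receiver's Bernoulli arm. We measure the sender's performance by her \emph{deterrence}, the expected number of acts she saves relative to full disclosure. For every $T\ge2$ we find the largest factor, over all priors, by which monitoring the receiver can multiply deterrence. It is $3/2$ for two periods and grows as $\log T+\log\log T+1+o(1)$. For a fixed prior with a positive Lipschitz density near the break-even state, we show that optimal deterrence is asymptotic to an explicit multiple of $\sqrt{T\log T\log\log T}$, with or without monitoring. For such priors, observing actions, signals, or both multiplies deterrence by $1+(4\log2-\pi^2/12+o(1))/\log\log T$.

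\medskip\noindent
\textbf{Keywords:} Bayesian persuasion, one-armed bandit, monitoring, deterrence, iterated logarithm.

\noindent\textbf{JEL classification:} C73; D82; D83; K42
\end{abstract}

\section{Introduction}

A sender who controls information can discourage an action by hiding the states in which it pays. Her power is limited when the receiver can try the action and see for himself. The longer the interaction, the more he gains by doing so. How much can she still achieve, and how much does it help her to watch him?

\citet{DLST}, henceforth DLST, introduced a game in which these questions can be posed. A receiver decides in each period whether to \emph{act} or \emph{refrain}. Acting is a pull of a Bernoulli arm. The sender knows the success probability and wants to minimize the number of acts. In their main example, a tax authority knows the chance that evasion goes undetected, and a taxpayer can learn about it by evading. DLST analyze two periods and two states. They compare a sender who observes nothing with one who observes the receiver's actions or his signals. The former discloses only at the outset. The latter does better by paying for restraint with information.

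We determine how far this advantage can go when the horizon and the prior are arbitrary. Under full disclosure the receiver acts exactly when acting is profitable. We call the expected number of acts saved relative to this outcome the sender's \emph{deterrence}. All ratios below are ratios of deterrence, not of total cost.

\paragraph{The value of monitoring.}
Theorem~\ref{thm:ratio} gives, for each horizon $T\ge2$, the largest factor $\Gamma_T$ by which monitoring can multiply deterrence:
\[
\Gamma_2=\tfrac32,\qquad \Gamma_T=\log T+\log\log T+1+o(1).
\]
The bound holds for every prior, even if the sender observes both actions and signals. A two-state example attains it with either kind of observation alone.

\paragraph{Efficiency with a continuum of states.}
Suppose instead that the prior is fixed and has a positive Lipschitz density near the state at which acting breaks even. Let $f$ be the density and $\sigma$ the standard deviation of the stage payoff at that state. Theorem~\ref{thm:lil} shows that optimal deterrence is asymptotic to
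\[
\sigma f\sqrt{2T\log T\log\log T}
\]
in all the information structures we consider. A single binary message in period~1 therefore achieves asymptotically as much as any system of informational rewards. The theorem is precise enough to locate the contribution of monitoring: it adds the constant $8\log2-\pi^2/6$ to the factor that grows like $\log\log T$ under the root.

\paragraph{Timing.}
The strategies that approach this constant tell the receiver at once when acting is clearly profitable. During the first $O(T/\log\log T)$ periods they reward a clean record by revealing less and less profitable states. Afterwards they reveal nothing new, and almost all deterrence is produced in this last phase.

\paragraph{Related Literature.}
The framework is that of \citet{KG}, and the closest paper is DLST. The game, the three information structures, and the use of messages that reveal only profitable states are theirs. Proposition~\ref{prop:U} extends their result on disclosure at the outset. To our knowledge, neither of our theorems has appeared before.

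Information serves as a reward in \citet{ES}, \citet{ZMRT} and \citet{KSZ}. In those papers the agent must, at each date, do at least as well as he would without further messages. Lemma~\ref{lem:quit} is a constraint of this familiar kind, but our receiver's outside option is itself a learning problem. \citet{BRV} allow exogenous outside information, and \citet{MM} allow costly information acquisition in a static game.

The analysis of the outside option draws on sequential statistics. The monotone structure of the optimal rule for a Bernoulli arm goes back to \citet{BJK}. \citet{Lai} found Bayes regret of order $\log^2T$ for bandits with smooth priors. \citet{Farrell} showed that testing the sign of a small drift requires an iterated logarithm. We use the mixtures of likelihood ratios of \citet{Robbins}. Lemma~\ref{lem:laplace} is a Laplace calculation of the kind behind the sample-size formula of \citet{PS}. From \citet{Lerche} we borrow the idea of bounding the risk of all stopping rules by optimizing an integrand pointwise. We prove the estimates we need, because our mixing measure and stakes vary with the horizon.

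\paragraph{The structure of the paper.}
Section~\ref{sec:model} sets up the game, and Section~\ref{sec:U} solves it without monitoring. Section~\ref{sec:ratio} bounds the value of monitoring over all priors. Section~\ref{sec:lil} treats priors with a density, and Section~\ref{sec:sum} concludes. The proofs are in the appendix.

\section{The Model}\label{sec:model}

A sender (``she'') and a receiver (``he'') interact for $T\ge2$ periods without discounting. Fix a break-even probability $a\in(0,1)$ and put $\sigma^2=a(1-a)$. The state is $\theta\in[-a,1-a]$, and only the sender knows it. We assume throughout that the common prior satisfies
\[
q:=\P(\theta>0)>0\quad\text{and}\quad \P(\theta<0)>0 .
\]
We write $\P_\theta$ and $\E_\theta$ for probability and expectation given the state.

In each period the sender sends a message from a finite set of her choice, and the receiver then acts or refrains. His $i$th act produces a signal $X_i\in\{0,1\}$, which he observes, and pays him $X_i-a$. Given $\theta$, the $X_i$ are independent of each other and of the players' randomization, and each is \emph{positive} (equal to~1) with probability $\alpha=a+\theta$. Refraining pays zero and produces an uninformative positive signal. Each act costs the sender~1. With $T=2$ and two states, this is the game of DLST up to the scale of the receiver's payoff.

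The sender commits to a strategy and the receiver best responds, breaking ties in her favor. Messages may depend on the state, on the sender's randomization, and on what she has observed. She observes nothing under \emph{unconditional} provision (U), past actions under \emph{action-based} provision (A), and past signals under \emph{signal-based} provision (S). We add a fourth structure (AS), in which she observes both.

Full disclosure costs the sender $qT$. The \emph{deterrence} of a strategy is $qT$ minus the expected number of acts. Its suprema in the four structures are $\D U$, $\D A$, $\D S$ and $\D{AS}$. Both $\D A$ and $\D S$ lie between $\D U$ and $\D{AS}$.

Let $K$ be the number of periods in which the receiver refrains. Then
\begin{equation}\label{eq:det}
\text{deterrence}\le\E[K;\theta>0].
\end{equation}
Maximizing the receiver's payoff is the same as minimizing his \emph{regret}, $\E[\theta^+K+\theta^-(T-K)]$.

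A \emph{rule} is a stopping time $\tau$ of $X_1,X_2,\dots$ with values in $\{1,\dots,T\}$. Rules describe the number of acts of a receiver who acts at least once and relies only on his own signals. We denote the \emph{exploration cost} of $\tau$ by
\[
B_\tau:=\E[\theta^-\tau].
\]

\section{Benchmark: Unconditional Information Provision}\label{sec:U}

Give each state $\theta>0$ a rank $p\in(0,q]$, randomizing at atoms, so that $p$ has Lebesgue distribution on $(0,q]$ and $\theta=\theta(p)$ is positive and nondecreasing. The \emph{cutoff message at $m\in[0,q]$} is ``go'' if $\theta>0$ and $p>m$, and ``wait'' otherwise. Call $m$ \emph{safe} if no rule is profitable after ``wait'':
\begin{equation}\label{eq:safe}
\int_0^m\theta(p)\,\E_{\theta(p)}\tau\,dp\le B_\tau\qquad\text{for every rule }\tau .
\end{equation}
There are finitely many rules and each has $B_\tau>0$. Hence there is a largest safe level $m^*$, and it is positive.

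\begin{proposition}[\textbf{One Message Suffices without Monitoring}]\label{prop:U}
For every horizon and prior, $\D U=Tm^*$. This value is attained by sending the cutoff message at $m^*$ in period~1 and nothing afterwards.
\end{proposition}

The sender hides the least profitable of the profitable states. They save her as many acts as any others, and they give the receiver the least reason to explore.

\section{The Largest Value of Monitoring}\label{sec:ratio}

Whatever the sender observes, the receiver can stop listening whenever he is about to refrain. This yields the constraint behind both theorems.

\begin{lemma}\label{lem:quit}
In each information structure, for every strategy of the sender, every best response, every rule $\tau$ and every $j\in\{0,\dots,T-1\}$,
\[
\E\big[\theta^+(K-j)^+\big]\le\E\big[\theta^+(T-\E_\theta\tau);\,K>j\big]+B_\tau .
\]
\end{lemma}

Define $\Gamma_T$ by
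\begin{equation}\label{eq:Gamma}
\frac1{\Gamma_T}:=\min_{0\le\beta\le1}\ \max_{k\in\{1,\dots,T\}}\ \frac{T\,\big(1-(T-k)\beta^k\big)}{k\,\big(T-(T-1)\beta\big)} .
\end{equation}

\begin{theorem}[\textbf{The Largest Value of Monitoring}]\label{thm:ratio}
Let $T\ge2$.
\begin{enumerate}
\item For every $a$ and every prior, $\D{AS}\le\Gamma_T\D U$.
\item For some $a$ and some two-state prior, both depending on $T$, we have $\D A=\D S=\Gamma_T\D U$.
\item $\Gamma_2=3/2$, and $\Gamma_T=\log T+\log\log T+1+o(1)$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

To see where the logarithm comes from, consider a rule that just breaks even at the cutoff $m^*$. The receiver can restart this rule whenever it stops. Restarting multiplies its exploration cost by a factor of about $\log T$ before he loses less than one period, on average, in the states above the cutoff. At that point he has little use for the sender's information.

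In the example of part~(b), acting never succeeds in the unprofitable state. The sender sends a cutoff message and offers full disclosure in period~2 in return for a clean record. For $T=2$, the success probability in the profitable state is $1/2$.

\section{Priors with a Density}\label{sec:lil}

Call a prior \emph{regular} if, in a neighborhood of $0$, it has a density of the form $f+O(|\theta|)$ with $f>0$. Every beta prior on $\alpha$ is regular. For large $T$ put
\[
\omega:=\log\log T+\tfrac32\log\log\log T-\tfrac12\log(4\pi e),
\qquad
\chi:=4\log2-\frac{\pi^2}{12}\approx1.95 .
\]

\begin{theorem}[\textbf{An Iterated Logarithm Law for Deterrence}]\label{thm:lil}
Fix $a$ and a regular prior. As $T\to\infty$:
\begin{enumerate}
\item $\D U=\sigma f\sqrt{2T\log T\,\big(\omega+o(1)\big)}$.
\item Each of $\D A$, $\D S$ and $\D{AS}$ equals $\sigma f\sqrt{2T\log T\,\big(\omega+2\chi+o(1)\big)}$.
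\end{enumerate}
In particular, each kind of monitoring multiplies deterrence by $1+(\chi+o(1))/\log\log T$.
\end{theorem}

Here is the intuition for the leading term. Hiding the states in $(0,\ep]$ saves about $Tf\ep$ acts and costs the receiver about $Tf\ep^2/2$. His alternative is to act until his cumulative loss is statistically significant. He must test at about $\log T$ time scales, so in state $-\mu$ he needs about $2\sigma^2\log\log T/\mu^2$ trials, each costing $\mu$. Integrating over $\mu>T^{-1/2}$ gives an exploration cost of about $\sigma^2f\log T\log\log T$. Equating the two costs determines $\ep$.

With monitoring, the sender can hide more states at first. A receiver who leaves at that point has more at stake and must test more carefully, which makes leaving expensive. But the sender can keep a large stake hidden only briefly, since waiting is then expensive too. This is why we need Lemma~\ref{lem:quit} for positive $j$. Used at $j=0$ alone, in the spirit of the no-information benchmark of DLST, our argument bounds deterrence only by $O(\sqrt T\log T)$.

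\section{Summary}\label{sec:sum}

\paragraph{An overview.}
Monitoring multiplies deterrence by at most $\Gamma_T$, and the two-state model already contains the extreme case. For a fixed regular prior the factor tends to one, and observing signals is as useful as observing actions to the precision of Theorem~\ref{thm:lil}. The convergence is very slow, so that theorem should not be used as a numerical approximation for short horizons.

\paragraph{Future directions.}
We have not found an exactly optimal strategy with monitoring for a general prior and a finite horizon. It would also be useful to know the value of monitoring when the density vanishes at the break-even state, a case that lies between regular and two-state priors.

\begin{thebibliography}{99}
\bibitem[Bizzotto et al.(2021)]{BRV} Bizzotto, J., J. R\"udiger, and A. Vigier. 2021. ``Dynamic Persuasion with Outside Information.'' \emph{American Economic Journal: Microeconomics} 13.
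\bibitem[Bradt et al.(1956)]{BJK} Bradt, R. N., S. M. Johnson, and S. Karlin. 1956. ``On Sequential Designs for Maximizing the Sum of $n$ Observations.'' \emph{Annals of Mathematical Statistics} 27.
\bibitem[D'Antoni et al.(2024)]{DLST} D'Antoni, M., E. Lehrer, E. Solan, and A. Tabbach. 2024. ``Bayesian Dissuasion with Bandit Exploration.'' arXiv:2401.04974.
\bibitem[Ely and Szydlowski(2020)]{ES} Ely, J. C., and M. Szydlowski. 2020. ``Moving the Goalposts.'' \emph{Journal of Political Economy} 128.
\bibitem[Farrell(1964)]{Farrell} Farrell, R. H. 1964. ``Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests.'' \emph{Annals of Mathematical Statistics} 35.
\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica, E., and M. Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101.
\bibitem[Koh et al.(2024)]{KSZ} Koh, A., S. Sanguanmoo, and W. Zhong. 2024. ``Persuasion and Optimal Stopping.'' arXiv:2406.12278, revised 2026.
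\bibitem[Lai(1987)]{Lai} Lai, T. L. 1987. ``Adaptive Treatment Allocation and the Multi-Armed Bandit Problem.'' \emph{Annals of Statistics} 15.
\bibitem[Lerche(1986)]{Lerche} Lerche, H. R. 1986. ``The Shape of Bayes Tests of Power One.'' \emph{Annals of Statistics} 14.
\bibitem[Matyskov\'a and Montes(2023)]{MM} Matyskov\'a, L., and A. Montes. 2023. ``Bayesian Persuasion with Costly Information Acquisition.'' \emph{Journal of Economic Theory} 211.
\bibitem[Pollak and Siegmund(1975)]{PS} Pollak, M., and D. Siegmund. 1975. ``Approximations to the Expected Sample Size of Certain Sequential Tests.'' \emph{Annals of Statistics} 3.
\bibitem[Robbins(1970)]{Robbins} Robbins, H. 1970. ``Statistical Methods Related to the Law of the Iterated Logarithm.'' \emph{Annals of Mathematical Statistics} 41.
\bibitem[Zhao et al.(2020)]{ZMRT} Zhao, W., C. Mezzetti, L. Renou, and T. Tomala. 2020. ``Contracting over Persistent Information.'' arXiv:2007.05983.
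\end{thebibliography}

\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We begin with a version of the classical monotonicity of optimal rules.

\begin{lemma}\label{lem:mono}
If $m^*<q$, there is a rule $\tau^*$ such that $H(p):=\E_{\theta(p)}\tau^*$ is nondecreasing and $B_{\tau^*}=\int_0^{m^*}\theta(p)H(p)\,dp$.
\end{lemma}

\begin{proof}
Let $\nu$ be the unnormalized law of $\theta$ on the event ``wait'' at $m^*$. By continuity and the maximality of $m^*$, we have $\max_\tau\int\theta\,\E_\theta\tau\,d\nu=0$. It suffices to find a maximizer that is nondecreasing in each signal, since a monotone coupling then shows that $\E_\theta\tau^*$ is nondecreasing.

Add a small multiple of Lebesgue measure to $\nu$, so that all posteriors are defined. The posterior mean $\mu_n(s)$ of $\alpha$ after $s$ successes in $n$ trials is nondecreasing in $s$, by the likelihood ratio order. Put $V_T=0$ and
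\[
V_n(s)=\Big[\mu_n(s)-a+\mu_n(s)V_{n+1}(s+1)+(1-\mu_n(s))V_{n+1}(s)\Big]^+ .
\]
By backward induction, $V_n$ is nondecreasing. Stopping at the first $n\ge1$ at which $V_n$ vanishes is therefore optimal and nondecreasing in each signal. There are finitely many rules, so one such rule is optimal along a sequence of vanishing perturbations, and hence for $\nu$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:U}}

After the cutoff message at $m^*$, it is optimal to act always on ``go'' and never on ``wait''. This gives deterrence $Tm^*$. By \eqref{eq:det} nothing more is possible if $m^*=q$, so assume $m^*<q$.

Fix an unconditional strategy and a best response. Consider the following deviation. The receiver runs the best response, but also acts in the periods in which it refrains, until $\tau^*$ tells him to stop. He feeds the signals of these extra acts only to $\tau^*$. The messages are unaffected, and $K$ and $\tau^*$ are independent given $\theta$. The deviation is not profitable, so $\E[\theta\min(\tau^*,K)]\le0$.

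Let $\bar K(p)=\E[K\mid p]$. Since $\tau^*K/T\le\min(\tau^*,K)\le\tau^*$, Lemma~\ref{lem:mono} gives
\[
\int_0^q\theta(p)H(p)\Big(\frac{\bar K(p)}T-\one_{p\le m^*}\Big)dp\le0 .
\]
The bracket is nonpositive up to $m^*$ and nonnegative afterwards, and $\theta(p)H(p)$ is positive and nondecreasing. The inequality thus survives if we replace this factor by its value at $m^*$. Hence $\int_0^q\bar K\le Tm^*$, and \eqref{eq:det} applies. \qed

\subsection*{Proof of Lemma~\ref{lem:quit}}

Let the receiver follow his best response until he is about to refrain for the $(j+1)$th time. This happens exactly on the event $K>j$. From that period on, the best response incurs regret at least $\theta^+(K-j)$. He may instead ignore all further messages and run $\tau$ on fresh signals, until it stops or the game ends. This incurs regret at most $\theta^+(T-\tau)+\theta^-\tau$. Given $\theta$, the fresh signals are independent of the past. Taking expectations on $\{K>j\}$ proves the claim. \qed

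\subsection*{Proof of Theorem~\ref{thm:ratio}}

For $\beta\in[0,1]$ write $H=T-(T-1)\beta$ and $d_k=1-(T-k)\beta^k\le1$. Then
\[
\Gamma_T=\max_\beta\min_{k:\,d_k>0}\frac{kH}{Td_k}.
\]
The inner minimum equals~1 at $\beta=0$ and at $\beta=1$. So $\Gamma_T\ge1$, and some maximizer satisfies $\beta<1$. Since $1-\beta^k\le k(1-\beta)$, we also have
\begin{equation}\label{eq:sub}
Td_k\le T-1+d_k=k+(T-k)(1-\beta^k)\le kH .
\end{equation}

\paragraph{Proof of Part (a).}
We may assume $m^*<q$. Take $\tau^*$ from Lemma~\ref{lem:mono} and put $\beta(p)=(T-H(p))/(T-1)$. This function is nonincreasing with values in $[0,1]$. Let $\beta=\beta(m^*)$, so that $H=H(m^*)$, and fix $k$ with $d:=d_k>0$.

Run $\tau^*$ on fresh signals $k$ times in succession, obtaining lengths $\tau_1,\dots,\tau_k$. The rule $\tau=\min(T,\sum_i\tau_i)$ has $B_\tau\le kB_{\tau^*}$, and
\[
T-\tau=\Big(T-k-\sum_i(\tau_i-1)\Big)^+
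\le(T-k)\Big(1-\sum_i\frac{\tau_i-1}{T-1}\Big)^+
\le(T-k)\prod_i\frac{T-\tau_i}{T-1}.
\]
By independence, $T-\E_{\theta(p)}\tau\le(T-k)\beta(p)^k$.

Fix a strategy in structure AS and a best response. Let $\bar K(p)=\E[K\mid p]$ and $\zeta(p)=\P(K>0\mid p)\le\min(1,\bar K(p))$. Lemma~\ref{lem:quit} with $j=0$ gives $\int_0^q\theta(p)g(p)\,dp\le0$, where
\[
g(p):=\bar K(p)-(T-k)\beta(p)^k\zeta(p)-k\big(T-(T-1)\beta(p)\big)\one_{p\le m^*}.
\]
We claim that $g(p)\ge g_0(p):=d\bar K(p)-kH\one_{p\le m^*}$.

For $p>m^*$ this follows from $\beta(p)\le\beta$ and $\zeta\le\bar K$. For $p\le m^*$, the expression for $g$ is concave in $\beta(p)\in[\beta,1]$, so we check the endpoints. At $\beta$ it equals $\bar K-(1-d)\zeta-kH\ge g_0$. At $1$ it equals
\[
\bar K-(T-k)\zeta-k\ \ge\ d\bar K-(T-k)(1-\beta^k)\zeta-k\ \ge\ g_0 .
\]
Here we used $\bar K\ge d\bar K+(1-d)\zeta$, then $\zeta\le1$ and \eqref{eq:sub}.

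By \eqref{eq:sub}, $g_0$ is nonpositive up to $m^*$, and it is nonnegative afterwards. Thus $\theta(m^*)\int g_0\le\int\theta g_0\le0$, that is,
\[
\int_0^q\bar K\le\frac{kH}{Td}\,Tm^* .
\]
Minimize over $k$, and apply \eqref{eq:det} and Proposition~\ref{prop:U}.

\paragraph{Proof of Part (b).}
Take a maximizer $\beta<1$ and any $a\in(0,1-\beta)$. Let $\alpha=1-\beta$ with probability $q$, and $\alpha=0$ otherwise. Put $\theta_G=1-\beta-a$ and $m_0=(1-q)a/\theta_G$, and choose $q<1$ so that $Tm_0\le q$.

One positive signal reveals that acting is profitable. It is therefore enough to consider the rules that stop after $k$ initial negative signals and otherwise never stop. After ``wait'' at cutoff $m$, such a rule has unnormalized payoff
\[
\theta_G\big[m(T-1+d_k)-km_0\big].
\]
The case $k=1$ shows that $m^*\le m_0/H$, so $\D U\le Tm_0/H$.

Now let $m=m_0\min_{k:\,d_k>0}k/d_k$, which is at most $Tm_0\le q$. The sender sends the cutoff message at $m$ in period~1. In period~2 she reveals the state if the receiver refrained (structure~A) or if the signal was positive (structure~S). She reveals nothing else.

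After ``wait'', refraining in period~1 yields $\theta_Gm(T-1)$. A receiver who acts learns nothing further from the sender: in structure~S he is told the state only when he already knows it. Since $md_k\le km_0$ for all $k$, refraining is optimal. Deterrence is $m=\Gamma_TTm_0/H\ge\Gamma_T\D U$, and part~(a) gives equality.

\paragraph{Proof of Part (c).}
For $T=2$ the two ratios are $(2-\beta)/(2-2\beta)$ and $2-\beta$. The first increases and the second decreases, and both equal $3/2$ at $\beta=1/2$.

Let $L=\log T$ be large. For the upper bound, take $\beta>0$ and put $\rho=H/T$, $t=L+\log L$ and
\[
k=\min\Big(T,\Big\lceil\frac{t}{-\log(1-\rho)}\Big\rceil\Big).
\]
As $1-\rho=(1-1/T)\beta$, we have $(T-k)\beta^k\le T(1-\rho)^k$. Together with $d_T=1$, this gives $d_k\ge1-1/L$. Since $-\log(1-\rho)\ge\rho/(1-\rho/2)$, we also have $k\rho\le\rho+t(1-\rho/2)\le t$. Hence $\Gamma_T\le t/(1-1/L)=L+\log L+1+o(1)$.

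For the lower bound, take $\beta=1-L^{-2}$ and any $k$ with $d_k>0$, and now put $t=-k\log\beta$. Then $kH/T\ge k(1-\beta)=(1-O(L^{-2}))t$. This suffices if $t\ge2L$. Otherwise $k\le2L^3$, and with $L'=\log(T-2L^3)=L-o(1)$ we have $0<d_k\le1-e^{L'-t}$. Therefore
\[
t/d_k\ge t+L'e^{L'-t}\ge L'+\log L'+1 ,
\]
which completes the proof. \qed

\subsection*{The cost of exploration under a regular prior}

From now on $a$ and a regular prior are fixed, and $T$ is large. Put
\[
L=\log T,\quad \ell=\log L,\quad M=\sigma^2fL,\quad \gamma=\ell^{-2},\quad \cU=[\gamma,1-\gamma],
\]
and $n_0=\lceil T^{3\gamma/4}\rceil$, $n_1=\lceil T^{1-\gamma/2}\rceil$. Note that $\omega\sim\ell$ and $e^\omega=L\ell^{3/2}/\sqrt{4\pi e}$. A quantity is \emph{negligible}, written $\negl$, if it is $O(L^{-k})$ for every $k$. Examples are $T^{-c\gamma}$ and $e^{-c\ell^2}$ for fixed $c>0$. All estimates are uniform over rules and strategies. Define
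\[
r(x):=1+\int_0^1\log(x-1+u)\,du=x\log x-(x-1)\log(x-1),\qquad x\ge1 .
\]
Then $r(1)=0$, and $r'(x)=\sum_{k\ge1}x^{-k}/k$ for $x>1$.

Let $S_n=\sum_{i\le n}(a-X_i)/\sigma$ and $\psi(\lambda)=\log\E_0e^{\lambda S_1}\ge0$. Hoeffding's inequality gives $\P_0(\pm S_n\ge t\sqrt n)\le e^{-2\sigma^2t^2}$. We index negative states by a scale $u$, through
\[
\lambda=T^{-u/2},\qquad\theta=-\sigma\psi'(\lambda).
\]
Write $\E^u$ for expectation in this state. Its likelihood ratio with respect to state~$0$ is $Z_n(u)=\exp(\lambda S_n-n\psi(\lambda))$.

Near $0$ we have $\psi'(\lambda)\psi''(\lambda)=\lambda(1+O(\lambda))$, and $|d\lambda|=(L/2)\lambda\,du$. So the states indexed by an interval $I\subset[\gamma/4,1]$ contribute $(1+\negl)MC_\tau(I)$ to $B_\tau$, where
\[
C_\tau(I):=\int_I\frac{\lambda^2}2\,\E^u\tau\,du .
\]
For any bounded measurable function $\kappa$ on $I$, optional stopping gives
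\begin{equation}\label{eq:id}
C_\tau(I)=\int_I\kappa-\E_0G_\tau,\qquad
G_n:=\int_I\Big(\kappa(u)-\frac{n\lambda^2}2\Big)Z_n(u)\,du .
\end{equation}
To estimate $G_n$ we put $y=\lambda\sqrt n$, $z=S_n/\sqrt n$ and $u_n=(\log n)/L$, so that $u=u_n-(2/L)\log y$. The \emph{window} is the range $L^{-2}\le y\le L$. On it, $|u-u_n|\le4\ell/L$. For a constant $\kappa=k$, the window contributes
\[
J_n(k,z):=\frac2L\int_{L^{-2}}^L\Big(k-\frac{y^2}2\Big)e^{yz-n\psi(y/\sqrt n)}\,\frac{dy}y .
\]

\begin{lemma}\label{lem:laplace}
Uniformly in $n\ge n_0$ and $|k-\ell|\le10\log\ell$,
\[
\sup_zJ_n(k,z)=(1+o(1))\,\ell e^{k-\omega-1}.
\]
The same asymptotic holds for $J_n(k,z)$ when $z>0$ and $z^2=2k-1+o(1)$.
\end{lemma}

\begin{proof}
On the window, $n\psi(y/\sqrt n)=y^2/2+\negl$. For $z\le\sqrt\ell$ the exponent is at most $\ell/2+o(1)$, so $J_n\le O(\ell^2L^{-1/2})$. This is of smaller order than the claimed supremum.

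Let $\sqrt\ell\le z\le\bar z:=\sqrt{2k+4}$ and $\Delta=k-z^2/2\ge-2$. Up to a negligible error,
\[
J_n=\frac2Le^{z^2/2}\int_{L^{-2}}^L\Big(\frac ky-\frac y2\Big)e^{-(y-z)^2/2}dy .
\]
The range $|y-z|>z/2$ adds $O(\ell^2e^{-\ell/8})$ to the integral. On the remaining range, expand $1/y$ about $z$ to third order. The odd terms vanish, and the integral equals
\[
\sqrt{2\pi}\Big(\frac kz+\frac k{z^3}-\frac z2+O(\ell^{-3/2})\Big)
=\frac{\sqrt{2\pi}}z\Big(\Delta+\frac12+O\Big(\frac{1+|\Delta|}\ell\Big)\Big).
\]
Also $1/z=(2\ell)^{-1/2}\big(1+O((|\Delta|+\log\ell)/\ell)\big)$, and $e^{-\Delta}(1+|\Delta|)^2$ is bounded. Thus, uniformly in this range,
\[
J_n=\frac2L\sqrt{\frac\pi\ell}\;e^k\Big[e^{-\Delta}\big(\Delta+\tfrac12\big)+o(1)\Big].
\]
The function $e^{-\Delta}(\Delta+\frac12)$ has maximum $e^{-1/2}$ at $\Delta=1/2$, and $(2/L)\sqrt{\pi/\ell}\,e^{k-1/2}=\ell e^{k-\omega-1}$.

The same formula shows that $J_n(k,\bar z)<0$. The integrand is positive for $y<\sqrt{2k}$ and negative beyond. Hence $J_n(k,z)\le e^{\sqrt{2k}(z-\bar z)}J_n(k,\bar z)<0$ for $z>\bar z$.
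\end{proof}

The next two lemmas bound the cost of exploration from both sides. Let $-\theta_0$ be the state with index $u=\gamma/4$, so that $\theta_0$ is negligible. Put
\[
B^\circ_\tau=\E[\theta^-\tau;\,\theta\ge-\theta_0],\qquad
\delta_\tau=\P_0(\tau<n_1),\qquad
\bar\delta_\tau=\sup_{\theta\ge0}\P_\theta(\tau<T).
\]

\begin{lemma}\label{lem:lower}
Fix $\eta>0$ and $x>1$. For large $T$, every rule satisfies
\begin{enumerate}
\item $B^\circ_\tau\ge M(\omega-\eta)(1-\delta_\tau)-\negl$;
\item $B^\circ_\tau+xM\omega\delta_\tau\ge M(\omega+r(x)-\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We allow $x=1$ in the following construction. Use \eqref{eq:id} with $I=[\gamma/2,1-\gamma]$. Set $\kappa=0$ on $[\gamma/2,\gamma)$, and on $\cU$ set
\[
\kappa(u)=\omega+1-\eta/2+\log b(u),\qquad b(u)=x-1+u-\gamma+\ell^{-7}.
\]
On $\cU$ the function $\kappa$ is $\ell^7$-Lipschitz and lies within $9\log\ell$ of $\ell$. Its integral is $\bar\kappa=\omega+r(x)-\eta/2+o(1)$. Put $h=\bar\kappa+e^{-\eta/4}\ell(x-1)$.

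\paragraph{Step 1: Bounding $G_n$.}
The integrand is positive only if $y\le2\sqrt\ell$, so $G_n\le2\ell e^{2\sqrt\ell\,z}$ for $z>0$. By Hoeffding's inequality, $\sum_{n\le T}\E_0[G_n^+;z>L]$ is negligible. Assume henceforth that $z\le L$.

If $n\ge n_1$, then $y^2\ge T^{\gamma/2}$ on $I$, so $G_n\le0$. If $n\le n_0$, then $y$ is negligible on $\cU$, so $G_n\le\bar\kappa+\negl$.

Let $n_0<n<n_1$, and let $v$ be the point of $\cU$ nearest to $u_n$. The range $y>L$ contributes at most zero. On the range $y<L^{-2}$ we have $u>u_n$ and $Z_n\le e^{1/L}$, so it contributes at most $\int_v^{1-\gamma}\kappa+O(\ell/L)$.

On the window, $\kappa\le k:=\kappa(v)+4\ell^8/L$. The window lies above $\gamma/2$, so intersecting it with $I$ can remove only an initial interval of values of $y$. As $k-y^2/2$ changes sign once, from positive to negative, the window contributes at most $\max(J_n(k,z),0)$. Lemma~\ref{lem:laplace} now gives
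\[
G_n\le\bar\kappa-\int_\gamma^v\kappa+e^{-\eta/4}\ell\,b(v)+O(\ell/L)\le h+\ell^{-5},
\]
where we used $\kappa\ge e^{-\eta/4}\ell$ on $\cU$. By \eqref{eq:id},
\[
C_\tau(I)\ge\bar\kappa-h\delta_\tau-\ell^{-5}\P_0(\tau>n_0)-\negl .
\]

\paragraph{Step 2: Absorbing the term $\ell^{-5}$.}
For $u\in[\gamma/4,\gamma/2]$, let $n=\lceil(\lambda\ell)^{-2}\rceil\le n_0$. Then $n\psi(\lambda)=o(1)$, so
\[
\P_0(Z_n<1/2)\le\P_0(\lambda S_n<-1/2)\le e^{-\sigma^2\ell^2/4}.
\]
Hence $\E^u\tau\ge n\,\E_0[Z_n;\tau>n]\ge(n/2)(\P_0(\tau>n_0)-\negl)$. It follows that
\[
C_\tau([\gamma/4,\gamma/2])\ge\tfrac1{16}\ell^{-4}\,\P_0(\tau>n_0)-\negl .
\]

\paragraph{Step 3: Conclusion.}
Adding the two bounds gives $B^\circ_\tau\ge M(\bar\kappa-h\delta_\tau)-\negl$. For $x=1$ we have $h=\bar\kappa\ge\omega-\eta$, which proves (a). For fixed $x>1$ we have $h\le x\omega$ when $T$ is large, which proves (b).
\end{proof}

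\begin{lemma}\label{lem:upper}
\begin{enumerate}
\item For each $\delta\in(0,1)$ there is a rule with $\bar\delta_\tau\le\delta$ and $B_\tau=O(L\log(2L/\delta))$, uniformly in $\delta$.
\item Fix $\eta>0$. For each $x\in[1+\eta,\ell^5]$ there is a rule with
$B_\tau+xM\omega\bar\delta_\tau\le M(\omega+r(x)+o(1))$, uniformly in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Lambda=\log(2L/\delta)$. Stop at the first power of two $n<T$ with $\sigma S_n\ge\sqrt{n\Lambda}$, and at $T$ if there is none. There are at most $2L$ checks, so Hoeffding's inequality gives $\bar\delta_\tau\le\delta$. In a state $\theta<0$ it gives $\P_\theta(\tau>n)\le e^{-n\theta^2/4}$ for $n\ge8\Lambda/\theta^2$, by looking at the last check up to $n$. Therefore
\begin{equation}\label{eq:crude}
|\theta|\,\E_\theta\tau\le\min\big(T|\theta|,\,O(\Lambda/|\theta|)\big).
\end{equation}
Integrate, using the first bound for $|\theta|\le T^{-1/2}$ and the second otherwise.

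\medskip\noindent
(b) For $u\in[0,1]$ put $b(u)=x-1+u$ and $\kappa(u)=\omega+1+\log b(u)$. Let $z_n=\sqrt{2\kappa(u_n)-1}$. This sequence is increasing, and $e^{z_n^2/2}$ is of exact order $L\ell^{3/2}x$, with constants depending on $\eta$. Let $\tau'$ be the first $n\in[n_0,T)$ with $S_n\ge z_n\sqrt n$, and $T$ if there is none.

\paragraph{Step 1: The probability of stopping.}
Suppose $\tau'=n<T$. For $y\in[z_n,z_n+1]$ we have $Z_n\ge e^{z_n^2/2-1}$. These $y$ correspond to a set of $u$ within distance $\gamma$ of $u_n$, whose measure is of order $1/(L\sqrt\ell)$. Thus $\int Z_n\,du$ over this set is at least a constant times $\ell x$. Given an interval $I'\subset[0,1]$, optional stopping for the integral of $Z_n$ over the $\gamma$-neighborhood of $I'$ yields
\begin{equation}\label{eq:haz}
\P_0(\tau'<T,\ u_{\tau'}\in I')=O\Big(\frac{|I'|+\gamma}{\ell x}\Big).
\end{equation}

\paragraph{Step 2: The value of $G$ at stopping.}
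Use \eqref{eq:id} with $I=\cU$, and let $n=\tau'$. If $n=n_0$, the integrand is positive, so $G_n\ge0$.

If $n>n_0$, the rule did not stop at $n-1$, so $z\le z_n+\negl$. Since $n\psi(\lambda)\ge y^2/3$ on $\cU$, the range $y>L$ then contributes a negligible amount. For $n=T$ this range is all of $\cU$, so $G_T\ge-\negl$. For any $n>n_0$,
\[
G_n\ge-\frac2L\int_0^Ly\,e^{yz_n-y^2/2}dy-\negl\ge-O(\ell^2x).
\]

Suppose finally that $u_n\in[2\gamma,1-2\gamma]$. Then $z=z_n+\negl$, and the window lies in $\cU$. On the range $y<L^{-2}$ we have $Z_n=1+o(1)$, so this range contributes $\ell(1-u_n)+o(\ell)$. On the window, $\kappa=\kappa(u_n)+O(\ell/L)$ and $\int Z_n\,du\le\ell^{O(1)}$. By Lemma~\ref{lem:laplace} the window contributes $(1+o(1))\ell\,b(u_n)$. In total, $G_n=(1+o(1))x\omega$.

By \eqref{eq:haz}, this last case has probability $O(1/(\ell x))$, and the other cases with $\tau'<T$ have probability $O(\gamma/(\ell x))$. Since $\gamma\ell\to0$, we get $\E_0G_{\tau'}\ge x\omega\P_0(\tau'<T)-o(1)$. Hence
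\[
C_{\tau'}(\cU)+x\omega\P_0(\tau'<T)\le\int_\cU\kappa+o(1)=\omega+r(x)+o(1).
\]

\paragraph{Step 3: The remaining states.}
Let $\tau$ be the minimum of $\tau'$ and the rule of part~(a) with $\delta=1/L$. A monotone coupling gives $\bar\delta_\tau\le\P_0(\tau'<T)+1/L$, and $x\omega/L=o(1)$. By \eqref{eq:crude}, the negative states not indexed by $\cU$ contribute $O(\ell(\gamma L+1))=o(M)$ to $B_\tau$. Step~2 covers those indexed by $\cU$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lil}}

Put $D_0=\sqrt{2fM\omega T}=\sigma f\sqrt{2TL\omega}$. We must show that deterrence is $D_0(1+o(1/\omega))$ in structure~U, and $D_0(1+(\chi+o(1))/\omega)$ in the other three. Fix $\eta>0$.

Let $\varphi(x)=x^{-1/2}-1/(2x)$, which decreases from $1/2$ to $0$ on $[1,\infty)$. Integration by parts and the series for $r'$ give
\begin{equation}\label{eq:chi}
\int_1^\infty(-\varphi')\,r=\int_1^\infty\varphi\,r'=\sum_{k\ge1}\frac1k\Big(\frac1{k-1/2}-\frac1{2k}\Big)=\chi .
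\end{equation}

\paragraph{Step 1: The upper bound with monitoring.}
Fix a strategy in structure AS and a best response. For $0\le j<T$, let $w_j=\E[\theta^+;K>j]$ and $x_j=Tw_j/(M\omega)$. These sequences are nonincreasing. Lemma~\ref{lem:quit} implies that, for every rule,
\begin{equation}\label{eq:tail}
\frac1T\sum_{i\ge j}x_i\le x_j\bar\delta_\tau+\frac{B_\tau}{M\omega}.
\end{equation}
With $j=0$ and the rule of Lemma~\ref{lem:upper}(a) for $\delta=1/T$, this gives $\sum_jw_j=O(L^2)$ and $T^{-1}\sum_jx_j=O(L)$.

For small $\ep>0$, the inequality $1\le\theta/\ep+(1-\theta/\ep)^+$ gives
\[
\P(\theta>0,K>j)\le w_j/\ep+f\ep/2+O(\ep^2).
\]
Taking $\ep=\sqrt{2w_j/f}$, we obtain $\P(\theta>0,K>j)\le\sqrt{2fw_j}+O(w_j)$. This bound is trivial when $w_j$ is zero or is not small. By \eqref{eq:det},
\begin{equation}\label{eq:root}
\text{deterrence}\le\frac{D_0}T\sum_j\sqrt{x_j}+O(L^2).
\end{equation}

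We first discard the early terms. Let $j_1=\lceil T/L^2\rceil$ and $j_2=\lceil T/\ell^4\rceil$. By monotonicity, $x_{j_1}=O(L^3)$. Then \eqref{eq:tail} at $j_1$, with Lemma~\ref{lem:upper}(a) for $\delta=L^{-3}$, gives $T^{-1}\sum_{i\ge j_1}x_i=O(1)$. Hence $x_{j_2}=O(\ell^4)$. By the Cauchy--Schwarz inequality on the two blocks,
\[
\frac1T\sum_{j<j_2}\sqrt{x_j}=O(L^{-1/2})+O(\ell^{-2})=o(1/\omega).
\]

For $x\ge1$ let $\Phi(x)=T^{-1}\sum_{j\ge j_2}x_j\one_{x_j\le x}$. If $x\le\ell^5$, apply \eqref{eq:tail} at the first $j\ge j_2$ with $x_j\le x$, if there is one. Use the rule of Lemma~\ref{lem:upper}(b) for $\max(x,1+\eta)$. This gives
\[
\Phi(x)\le1+\frac{r(x)+r(1+\eta)+o(1)}\omega
\]
uniformly in $x$. The bound extends to $x>\ell^5$, where $\Phi$ is constant and $r$ is increasing.

For every $t\ge0$,
\[
\sqrt t\le\frac12+t\varphi(\max(t,1))=\frac12+\int_1^\infty(-\varphi'(x))\,t\,\one_{t\le x}\,dx .
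\]
Summing with $t=x_j$ and using \eqref{eq:chi},
\[
\frac1T\sum_{j\ge j_2}\sqrt{x_j}\le\frac12+\int_1^\infty(-\varphi')\Phi\le1+\frac{\chi+r(1+\eta)/2+o(1)}\omega .
\]
As $\eta$ is arbitrary, \eqref{eq:root} yields $\D{AS}\le D_0(1+(\chi+o(1))/\omega)$.

\paragraph{Step 2: The upper bound without monitoring.}
For $x$ in a compact subset of $(0,\infty)$, define $\ep(x)$ by $T\,\E[\theta;0<\theta\le\ep(x)]=xM\omega$. By regularity, $\ep(x)=O(\sqrt{L\ell/T})$ and
\begin{equation}\label{eq:mass}
T\,\P(0<\theta\le\ep(x))=D_0\sqrt x\,(1+\negl).
\end{equation}
Take $x=1+(r(1+\eta)+\eta)/\omega$, which is at most $1+\eta$ for large $T$. Let $\tau$ be the rule of Lemma~\ref{lem:upper}(b) for $1+\eta$. On the event $\theta\le\ep(x)$, it earns at least
\[
xM\omega(1-\bar\delta_\tau)-B_\tau\ge M(\eta-o(1))>0 .
\]
So this cutoff is not safe. Since $\eta$ is arbitrary, Proposition~\ref{prop:U} and \eqref{eq:mass} give $\D U\le D_0(1+o(1/\omega))$.

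\paragraph{Step 3: A strategy for the sender.}
Fix a grid $1=\xi_0<\xi_1<\dots<\xi_N$. In structure~U take $N=0$. For $1\le i\le N$ put
\[
s_i=\frac{r(\xi_i)-r(\xi_{i-1})}{\xi_i},\qquad T_i=\Big\lfloor\frac{Ts_i}\omega\Big\rfloor .
\]
Let $T_0=T-\sum_{i\ge1}T_i$ and $\xi_*=(1-3\eta/\omega)T/T_0$, so that $\xi_*\to1$.

Divide the periods into phases $N,N-1,\dots,0$, in this order, with phase $i$ of length $T_i$. Set $\ep_t=\ep(\xi_i)$ in phase $i\ge1$, and $\ep_t=\ep(\xi_*)$ in phase~$0$. For large $T$, the sequence $\ep_t$ is nonincreasing.

In period $t$ the sender says ``go'' if $\theta>\ep_t$ and she has detected no earlier act. Otherwise she says ``wait''. She detects every act in structure~A, the acts with a negative signal in structure~S, and no act in structure~U. The receiver \emph{complies} if he refrains until the first ``go'' and acts from then on. His regret from period $t$ on is then
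\[
R_t=\sum_{s\ge t}\E[\theta;0<\theta\le\ep_s].
\]

\paragraph{Step 4: The gain from quitting is negligible.}
Let $n=T-t+1$, and let $\tau\le n$ be a rule or the constant $0$. We claim that
\begin{equation}\label{eq:noquit}
B^\circ_\tau+\E[\theta(n-\tau);0<\theta\le\ep_t]\ge R_t-\negl .
\end{equation}
For $\tau=0$ this holds because the cutoffs are nonincreasing, so let $\tau$ be a rule. For $0<\theta\le\ep_1$, Pinsker's inequality shows that the laws of the first $n_1$ signals under $\P_\theta$ and $\P_0$ are at total variation distance $O(\ep_1\sqrt{n_1})$. This is negligible, and so is $n_1/T$. Thus
\[
n-\E_\theta\tau\ge(n-n_1)\P_\theta(\tau<n_1)\ge n\delta_\tau-T\cdot\negl .
\]

In phase~$0$, the second term of \eqref{eq:noquit} is therefore at least $R_t\delta_\tau-\negl$. Also $R_t\le M(\omega-3\eta)$, so Lemma~\ref{lem:lower}(a) gives the claim.

In phase $i\ge1$, the definition of $s_i$ gives $R_t\le M(\omega+r(\xi_i)-3\eta)$. Fix $x\in(1,\xi_i)$ with $r(x)\ge r(\xi_i)-\eta$. Since $n/T\to1$, the second term of \eqref{eq:noquit} is at least $xM\omega\delta_\tau-\negl$. Lemma~\ref{lem:lower}(b) gives the claim.

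A \emph{quitting strategy} complies, except that if it has heard only ``wait'' through a given period $t$, it acts $\tau$ more times and ignores all later messages. By \eqref{eq:noquit}, its regret on the event $\theta\ge-\theta_0$ is at least $R_1-\negl$. The same is true of compliance.

\paragraph{Step 5: Compliance is a best response.}
Consider a pure strategy other than compliance. We may assume that it always acts from the first ``go'' on, so it has no regret when $\theta>\ep_1$. It must then act at some history of ``wait'' messages only, and its first such act occurs surely in every negative state. The states below $-\theta_0$ thus contribute at least $\E\theta^--o(1)$ to its regret. Since $\E\theta^->0$, it suffices to show that the states in $[-\theta_0,\ep_1]$ contribute at least $R_1-\negl$.

In structures U and A the receiver hears only ``wait'' after this act. His strategy is equivalent to a quitting strategy, and Step~4 applies.

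In structure S he may act undetected. Let $t_1<t_2<\cdots$ be the periods in which he acts as long as all messages are ``wait'' and all signals are positive. Let $\iota$ be the index of the first zero in $X_1,X_2,\dots$, and condition on $\iota=i\le L^2$.

If $t_i$ exists and $\theta\le\ep_{t_i}$, he acts $i$ times, is detected in period $t_i$, and then uses a stopping time of fresh signals, possibly zero. Otherwise he acts fewer than $i$ times before any ``go'', and the first ``go'', if one is due, arrives on schedule. So his number of acts differs by at most $i$ from that under one quitting strategy or, if $t_i$ does not exist, under compliance. His regret differs by at most $L^2|\theta|$, which is negligible on $[-\theta_0,\ep_1]$.

On this interval, $\P_\theta(\iota=i)=a^{i-1}(1-a)(1+\negl)$ uniformly in $i\le L^2$. Regret is nonnegative and $R_1=O(L\ell)$. These states therefore contribute at least
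\[
(1-\negl)\sum_{i\le L^2}a^{i-1}(1-a)\big(R_1-\negl\big)=R_1-\negl .
\]

\paragraph{Step 6: The resulting deterrence.}
By \eqref{eq:mass}, the deterrence of the strategy divided by $D_0$ is
\[
\sum_{i\ge1}\frac{T_i}T\sqrt{\xi_i}+\frac{T_0}T\sqrt{\xi_*}+\negl
=1+\frac1\omega\Big(\sum_{i\ge1}s_i\big(\sqrt{\xi_i}-\tfrac12\big)-\frac{3\eta}2+o(1)\Big).
\]
For $N=0$ the sum is empty. Letting $\eta\to0$ matches Step~2 and proves part~(a).

In structures A and S the last sum equals $\sum_i\varphi(\xi_i)\big(r(\xi_i)-r(\xi_{i-1})\big)$. By \eqref{eq:chi}, a sufficiently long and fine grid brings it arbitrarily close to $\chi$. Hence $\D A$ and $\D S$ are at least $D_0(1+(\chi-o(1))/\omega)$. Both are at most $\D{AS}$, so Step~1 completes the proof of part~(b). \qed

\end{document}
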